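\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}

\title{Group Fairness in Multi-Task Reinforcement Learning:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{song} give an algorithm for episodic multi-task reinforcement learning and state that it keeps the returns of all social groups close, on every task and in every episode, with $\tilde O(\sqrt K)$ regret. We give a short, self-contained analysis of this algorithm. The main observation is that it is optimistic even when it falls back on its baseline policy, so those episodes never have to be counted. We prove the fairness theorem in full. The regret theorem is false as published: regret can be linear on an individual task, and with many groups it can be linear on all tasks. We prove the published bound, for the unchanged algorithm, for the task-averaged regret of two groups. With $Z$ groups, the exploration bonus and the leading regret term each need a further factor of order $Z$, and we show that this algorithm cannot avoid either factor.
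\end{abstract}

\section{Introduction}

A learning system that serves several social groups should treat them comparably while it is still learning. When it pursues several tasks, this requirement applies to each task. \citet{song} formalize it as approximate equality of expected returns. For finite-horizon problems, their algorithm maximizes an optimistic objective over the policies it can certify as fair, and falls back on a known fair policy when its estimates are too coarse. Their main result has two parts: no fairness violation (their Theorem 1.1) and sublinear regret (their Theorem 1.2). In this paper, we shorten the analysis and correct the second part.

\textbf{A Shorter Proof.}
The existing proof splits the regret into three sums. To control the first, it counts the fallback episodes caused by each pair of groups and each task. This takes a separate concentration event, an error bound along random subsequences of episodes, and a self-bounding inequality, all imported from \citet[Lemmas D.4--D.6]{liu}. We need no such count. A fallback occurs only when the confidence width of the baseline is large, and then its exploration bonus alone exceeds every achievable return. The regret of \emph{every} episode is therefore at most a fixed multiple of the width of the policy played, and it remains to add up the widths. The only probabilistic tools are the inequalities of Markov and Hoeffding.

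\textbf{A Corrected Statement.}
The published regret bound is claimed for each task separately and for any number of groups. Its proof (Lemma A.2 there) treats the chosen policies as optimal for one task and one pair of groups, although they maximize only the sum over all tasks and groups. We give two counterexamples, which show that our departures from the published statement are necessary. They play no role in the proof of the guarantees.

\section{Related Works}

\textbf{Group Fairness in Reinforcement Learning.}
\citet{satija} obtained zero fairness violation with sublinear regret for one task. \citet{song} extended their algorithm and proof to several tasks. The underlying method is OptPess-LP, introduced by \citet{liu} for constrained Markov decision processes (MDPs). These are the closest earlier works.

\textbf{Safe Exploration with a Baseline Policy.}
Proving optimism by mixing the optimal policy with a safe one is an idea we take from \citet{pacchiano} and \citet{liu}. An explicit mixing weight like ours appears in \citet{kitamura}. That a fallback forces a large width is also known; it is the starting point of the count described above. \citet{bura} and \citet{yu} obtain better rates with other algorithms, and they and \citet{kitamura} still bound the number of baseline episodes separately. Closest in spirit to our treatment, \citet{zuo} bound the probability of using the baseline by confidence widths, for a mirror-descent algorithm that randomizes between the baseline and an exploratory policy.

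\textbf{Standard Tools for Tabular MDPs.}
We use the value difference identity \citep{dann}, the pigeonhole argument for visit counts \citep{jaksch}, and a recursion that loses a factor $1+1/H$ per step \citep{azar,menard}. We prove what we need of each.

Our contributions are the observation that the fallback policy is itself optimistic, the short proof that follows from it, and the counterexamples.

\section{Multi-Task Group Fairness in the Finite-Horizon Setting}

\subsection{Preliminaries}
There are $Z\ge2$ groups, $S$ states, $A$ actions, $M$ tasks, and $K$ episodes of $H$ steps. We write $x=(h,s,a)$ for a step, a state and an action. Task $m$ has a known deterministic reward $r_m(x)\in[0,1]$. Group $z$ has a known initial distribution $\mu_z$ and unknown transitions $P_z(s'\mid x)$. In episode $k$ the learner chooses a list $\pi^k=(\pi^k_z)_z$ of randomized Markov policies and observes one trajectory $(x^k_{z,h})_{h\le H}$ for each group.

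The occupancy measure $q$ of $\pi_z$ is defined by
\begin{equation}\label{eq:flow}
\begin{aligned}
q(1,s,a)&=\mu_z(s)\,\pi_z(a\mid 1,s),\\
q(h+1,s',a')&=\pi_z(a'\mid h+1,s')\sum_{s,a}q(h,s,a)P_z(s'\mid h,s,a).
\end{aligned}
\end{equation}
The return of group $z$ for a reward $f$ is $J_z(\pi,f)=\sum_x q(x)f(x)$. Equivalently, it is $\sum_s\mu_z(s)V_1(s)$, where $V_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
V_h(s)=\sum_a\pi_z(a\mid h,s)\Big(f(x)+\sum_{s'}P_z(s'\mid x)V_{h+1}(s')\Big).
\end{equation}

\subsection{Group Fairness}
The fairness gap of a list $\pi$ is
\[
\Gamma(\pi)=\max_{i,j,m}\{J_i(\pi,r_m)-J_j(\pi,r_m)\}.
\]
Given $\epsilon\in(0,H]$, we call $\pi$ \emph{fair} if $\Gamma(\pi)\le\epsilon$. Let $r=\frac1M\sum_m r_m$, and let $\pi^*$ maximize $F(\pi)=\sum_zJ_z(\pi,r)$ over fair lists. The regret for a reward $f$ is
\[
\Reg(K;f)=\sum_{k=1}^K\sum_z\big(J_z(\pi^*,f)-J_z(\pi^k,f)\big).
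\]
Thus $\Reg(K;r)$ is the average of the regrets of the $M$ tasks.

\begin{assumption}[Strictly fair baseline]\label{as:base}
The learner knows a list $\pi^0$ and a number $\epsilon^0$ with $\Gamma(\pi^0)\le\epsilon^0<\epsilon$. We write $\Delta=\epsilon-\epsilon^0$.
\end{assumption}

\subsection{Algorithm}
We restate Algorithm 1 of \citet{song}. Fix $\delta\in(0,1)$. Let $N^k_z(x)$ count the visits of group $z$ to $x$ before episode $k$. Let $\hat P^k_z(\cdot\mid x)$ be the empirical next-state distribution, taken to be zero if $N^k_z(x)=0$. Define $\hat J^k_z$ like $J_z$, with $\hat P^k_z$ in place of $P_z$. The confidence radius is
\[
\beta^k_z(x)=\sqrt{\frac{C}{\max\{N^k_z(x),1\}}},\qquad C=\log\frac{2ZS^2AHK}{\delta}\ \ge\ 1+\log K.
\]

\textbf{Conservative Policy Set.}
Define the \emph{widths} $w^k_z(\pi)=SH\,\hat J^k_z(\pi,\beta^k_z)$ and $W^k(\pi)=\sum_zw^k_z(\pi)$. Comparing the optimistic and pessimistic rewards $r_m\pm SH\beta^k_z$ gives the estimated gap
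\[
\hat\Gamma^k(\pi)=\max_{i,j,m}\big\{\hat J^k_i(\pi,r_m)-\hat J^k_j(\pi,r_m)+w^k_i(\pi)+w^k_j(\pi)\big\},
\]
where $i=j$ is allowed, as in the original. The algorithm chooses from
\[
\Pi^k=\begin{cases}
\{\pi^0\}&\text{if }\hat\Gamma^k(\pi^0)>(\epsilon+\epsilon^0)/2\quad\text{(a \emph{fallback} episode)},\\
\{\pi:\hat\Gamma^k(\pi)\le\epsilon\}&\text{otherwise.}
\end{cases}
\]

\textbf{Exploration Bonus.}
Given a coefficient $\alpha$, the algorithm plays
\begin{equation}\label{eq:alg}
\pi^k\in\argmax_{\pi\in\Pi^k}\hat F^k(\pi),\qquad \hat F^k(\pi)=\sum_z\hat J^k_z(\pi,r+\alpha\beta^k_z).
\end{equation}
This is the original objective divided by $M$. Put
\[
\alpha_Z=SH\Big(1+\frac{4ZH}{\Delta}\Big).
\]
\citet{song} use $\alpha=\alpha_2$ whatever the number of groups.

\subsection{Theoretical Guarantees}
Both theorems hold on a single event and are proved in Appendix~\ref{app:proofs}. The first is Theorem 1.1 of \citet{song}.

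\begin{theorem}[Fairness]\label{thm:fair}
For any $\alpha$, with probability at least $1-\delta$, every list in $\Pi^k$ is fair for every $k\le K$.
\end{theorem}

\begin{theorem}[Regret]\label{thm:regret}
If $\alpha\ge\alpha_Z$, then with probability at least $1-\delta$,
\[
\Reg(K;r)\le\alpha Z\Big(14\,CH\sqrt{SAK}+66\,C^{5/2}H^3S^2A\Big).
\]
In particular, for $\alpha=\alpha_Z$,
\begin{equation}\label{eq:ours}
\Reg(K;r)=\tilde O\Big(\frac{Z^2H^3}{\Delta}\sqrt{S^3AK}+\frac{Z^2H^5S^3A}{\Delta}\Big).
\end{equation}
For any task $m$, the same bounds hold for $\Reg(K;r_m)$ if $r_m$ replaces $r$ in \eqref{eq:alg}.
\end{theorem}

Here $\tilde O$ hides absolute constants and logarithmic factors. Theorem 1.2 of \citet{song} asserts that \eqref{eq:alg}, with $\alpha=\alpha_2$, satisfies
\begin{equation}\label{eq:published}
\Reg(K;r_m)=\tilde O\Big(\frac{ZH^3}{\Delta}\sqrt{S^3AK}+\frac{Z^2MH^5S^3A}{\min\{\Delta,\Delta^2\}}\Big)\qquad\text{for every }m.
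\end{equation}
For two groups, Theorem~\ref{thm:regret} applies to exactly that algorithm and gives \eqref{eq:published} on average over the tasks. For general $Z$, the second term of \eqref{eq:ours} is no larger than that of \eqref{eq:published}, while the first has an extra factor $Z$.

\subsection{Counterexamples}
The next result, proved in Appendix~\ref{app:counter}, accounts for these differences.

\begin{proposition}\label{prop:counter}
Let $S=A=M=2$, $H=1$, $\epsilon=1/2$ and $\epsilon^0=1/4$. Fix $Z,K\ge2$, $\delta\in(0,1)$ and $\alpha\ge SH=2$, and run \eqref{eq:alg} with any rule for breaking ties.
\begin{enumerate}
\item[(a)] There is an instance, in which each group has a unique optimal action, such that with probability at least $1-e^{-K/162}$,
\[
\Reg(K;r_1)\ge\frac{ZK}{288}\qquad\text{and}\qquad\Reg(K;r)\ge\frac Z{18}\min\Big\{\frac K{32},\ \alpha\sqrt{CK}\Big\}.
\]
\item[(b)] If $Z>\alpha+2$, there is an instance with $r_1=r_2=r$ such that $\Reg(K;r)\ge ZK/2$ with probability at least $1-1/K$.
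\end{enumerate}
\end{proposition}

For these parameters $\alpha_2=66$, and \eqref{eq:published} reads $\tilde O(Z\sqrt K+Z^2)$. Part (a) refutes it for individual tasks, already with two groups. Part (b) refutes it even on average over the tasks once $Z\ge69$, and shows that $\alpha$ must grow linearly with $Z$. Finally, if (b) does not apply, then $\alpha\ge\max\{2,Z-2\}\ge Z/2$. So every $\alpha\ge SH$ gives worst-case task-averaged regret $\Omega(\min\{ZK,Z^2\sqrt K\})$, and the factor $Z^2$ in the first term of \eqref{eq:ours} is sharp for this algorithm.

\section{Conclusion}
The algorithm of \citet{song}, with a large enough bonus, is optimistic in every episode. Its analysis then reduces to one confidence bound, one mixture and one sum of widths. The fairness guarantee holds as published. The regret guarantee holds for the objective that the algorithm optimizes, with quadratic dependence on the number of groups. We leave open whether a different algorithm can achieve \eqref{eq:published}, averaged over the tasks, for all $Z$.

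\appendix
\section{Proofs of the Guarantees}\label{app:proofs}

\subsection{High Probability Good Event}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, for all $k,z,x,s'$,
\begin{align}
|\hat P^k_z(s'\mid x)-P_z(s'\mid x)|&\le\beta^k_z(x),\label{eq:E1}\\
\hat P^k_z(s'\mid x)&\le(1+1/H)P_z(s'\mid x)+2H\beta^k_z(x)^2,\label{eq:E2}
\end{align}
and moreover
\begin{equation}\label{eq:E3}
\sum_{k,z}J_z\big(\pi^k,(\beta^k_z)^2\big)\le6ZHSAC^2.
\end{equation}
\end{lemma}

\begin{proof}
If $N^k_z(x)=0$, then \eqref{eq:E1} and \eqref{eq:E2} hold because $C\ge1$. For the other cases, draw $K$ independent next states for each $(z,x)$ in advance, and use the $n$th at the $n$th visit. Let $p=P_z(s'\mid x)$, and let $\hat p$ be the frequency of $s'$ in the first $n$ draws. Hoeffding's inequality gives $\Pr(|\hat p-p|>\sqrt{C/n})\le2e^{-2C}$. Since $e^t-1\le t+t^2$ on $[0,1]$,
\[
\E e^{n\hat p/H}=\big(1+p(e^{1/H}-1)\big)^n\le e^{np(1+1/H)/H},
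\]
so Markov's inequality gives $\Pr(\hat p>(1+1/H)p+2HC/n)\le e^{-2C}$. Summing over $z,x,s',n$, the probability that \eqref{eq:E1} or \eqref{eq:E2} fails is at most $3ZS^2AHKe^{-2C}\le\delta/2$.

For \eqref{eq:E3}, let $X_k=\frac1{ZHC}\sum_{z,h}\beta^k_z(x^k_{z,h})^2\in[0,1]$, and let $\bar X_k$ be its mean given the earlier episodes. The left side of \eqref{eq:E3} equals $ZHC\sum_k\bar X_k$. At successive visits to a fixed $(z,x)$, the values of $\beta^2/C$ are $1,1,\frac12,\frac13,\dots$, so $\sum_kX_k\le SA(2+\log K)\le2SAC$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-X_k}$ is at most $e^{-\bar X_k/2}$. Hence $\E\exp\sum_k(\bar X_k/2-X_k)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_k\bar X_k\le2\sum_kX_k+2\log(2/\delta)\le6SAC.\qedhere
\]
\end{proof}

The rest of this appendix is deterministic and takes place on this event. We drop the index $k$ from the estimates when the episode is fixed.

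\subsection{Proof for Theorem~\ref{thm:fair}}

\begin{lemma}\label{lem:width}
For every list $\pi$ and every reward $f$ with values in $[0,1]$, we have $|\hat J_z(\pi,f)-J_z(\pi,f)|\le w_z(\pi)$. Consequently,
\begin{equation}\label{eq:gap}
\Gamma(\pi)\le\hat\Gamma(\pi)\le\Gamma(\pi)+2W(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ solve \eqref{eq:bellman}, and put $D(x)=\sum_{s'}(P_z-\hat P_z)(s'\mid x)V_{h+1}(s')$. Then $V$ also solves \eqref{eq:bellman} with transitions $\hat P_z$ and reward $f+D$. Thus $J_z(\pi,f)=\hat J_z(\pi,f+D)$, and $|D|\le SH\beta_z$ by \eqref{eq:E1}. This proves the first claim.\footnote{If rewards are revealed only when visited, the algorithm may use any value in $[0,1]$ at an unvisited $x$. Absorbing this error into $D$ gives $|D(x)|\le1+(H-1)\le SH\beta_z(x)$ there, so both theorems remain valid.} Each term in the definition of $\hat\Gamma$ therefore exceeds the corresponding term of $\Gamma$ by an amount in $[0,2w_i+2w_j]$ if $i\ne j$, and by $2w_i$ if $i=j$.
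\end{proof}

A list $\pi\in\Pi^k$ is either $\pi^0$, which is fair by Assumption~\ref{as:base}, or satisfies $\Gamma(\pi)\le\hat\Gamma(\pi)\le\epsilon$. This proves Theorem~\ref{thm:fair}.\qed

\subsection{Proof for Theorem~\ref{thm:regret}}

Write $\alpha=SH(1+\lambda)$, so that $\lambda\ge4ZH/\Delta$. Then $\hat F(\pi)=\sum_z\hat J_z(\pi,r)+(1+\lambda)W(\pi)$, and Lemma~\ref{lem:width} gives
\begin{equation}\label{eq:obj}
0\le F(\pi)+\lambda W(\pi)\le\hat F(\pi)\le F(\pi)+(\lambda+2)W(\pi).
\end{equation}

\begin{lemma}[Optimism in every episode]\label{lem:opt}
$\hat F^k(\pi^k)\ge F(\pi^*)$ for all $k$.
\end{lemma}

\begin{proof}
In a fallback episode, \eqref{eq:gap} gives $\epsilon^0+\Delta/2<\hat\Gamma(\pi^0)\le\epsilon^0+2W(\pi^0)$. So $W(\pi^0)>\Delta/4$, and
\[
\hat F(\pi^0)\ge\lambda W(\pi^0)\ge ZH\ge F(\pi^*).
\]

In any other episode, put $W^*=W(\pi^*)$ and $\gamma=\Delta/(\Delta+4W^*)$. For each group, let $\hat q^*$ and $\hat q^0$ be the occupancy measures of $\pi^*_z$ and $\pi^0_z$ under $\hat P_z$, and let $\hat q=\gamma\hat q^*+(1-\gamma)\hat q^0$. Take $\pi_z(a\mid h,s)$ proportional to $\hat q(h,s,a)$, arbitrarily at states of zero mass. By induction on $h$ in \eqref{eq:flow}, this policy has occupancy measure $\hat q$ under $\hat P_z$. Since $\hat\Gamma$ is convex in these measures, \eqref{eq:gap} gives
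\[
\hat\Gamma(\pi)\le\gamma(\epsilon+2W^*)+(1-\gamma)(\epsilon-\Delta/2)=\epsilon,
\]
so $\pi\in\Pi^k$. Since $\hat F$ is linear in them, \eqref{eq:obj} and $F(\pi^*)\le ZH$ give
\[
\hat F(\pi^k)\ge\hat F(\pi)\ge\gamma\big(F(\pi^*)+\lambda W^*\big)\ge\gamma\Big(1+\frac{4W^*}\Delta\Big)F(\pi^*)=F(\pi^*).\qedhere
\]
\end{proof}

The widths are computed in the empirical model, whereas \eqref{eq:E3} concerns the true one. The last lemma connects the two.

\begin{lemma}\label{lem:transfer}
For every list $\pi$, we have $\hat J_z(\pi,\beta_z)\le e\,J_z(\pi,b)$, where $b=\beta_z+2SH^2\sqrt C\,\beta_z^2$.
\end{lemma}

\begin{proof}
Let $\hat V$ solve \eqref{eq:bellman} with transitions $\hat P_z$ and reward $\beta_z$. Then $0\le\hat V\le H\sqrt C$, so \eqref{eq:E2} gives
\[
\hat V_h(s)\le\sum_a\pi_z(a\mid h,s)\Big(b(x)+(1+1/H)\sum_{s'}P_z(s'\mid x)\hat V_{h+1}(s')\Big).
\]
Unroll this over $h$ and use $(1+1/H)^H\le e$.
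\end{proof}

By Lemma~\ref{lem:opt} and \eqref{eq:obj}, episode $k$ has regret at most $(\lambda+2)W^k(\pi^k)$, and $(\lambda+2)SH\le2\alpha$. We apply Lemma~\ref{lem:transfer}, then Cauchy--Schwarz (the true occupancy measures have total mass $ZHK$) and \eqref{eq:E3}:
\begin{align*}
\Reg(K;r)&\le2\alpha\sum_{k,z}\hat J^k_z(\pi^k,\beta^k_z)\\
&\le2e\alpha\sum_{k,z}\Big(J_z(\pi^k,\beta^k_z)+2SH^2\sqrt C\,J_z\big(\pi^k,(\beta^k_z)^2\big)\Big)\\
&\le2e\alpha\Big(\sqrt{ZHK\cdot6ZHSAC^2}+12ZH^3S^2AC^{5/2}\Big).
\end{align*}
Since $2e\sqrt6<14$ and $24e<66$, this is the stated bound. As $\Delta\le H$, we have $\alpha_Z\le5ZSH^2/\Delta$, which gives \eqref{eq:ours}. We used only that $r$ takes values in $[0,1]$ and that $\pi^*$ is fair, so the last sentence of the theorem follows as well.\qed

\section{Proofs for the Counterexamples}\label{app:counter}

In both instances the actions are $0$ and $1$, each group starts in a fixed state, and $\pi^0$ always plays $0$. Since $H=1$, the transitions are immaterial and $\hat J=J$. A list is described by the probabilities $p_z$ of action $1$. Write $N_z(a)$ and $\beta_z(a)$ for the count and radius of action $a$ at the initial state of group $z$, so that $w_z=2(1-p_z)\beta_z(0)+2p_z\beta_z(1)$.

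Every episode $k\le\lceil2C\rceil$ is a fallback episode, since all radii are then at least $1/\sqrt2$. In any episode that is not a fallback, the terms $i=j$ of $\hat\Gamma$ give
\begin{equation}\label{eq:small}
w_z(\pi^0)\le3/16\qquad\text{and}\qquad w_z(\pi^k)\le1/4\qquad\text{for all }z.
\end{equation}

\subsection{Proof for Proposition~\ref{prop:counter}(a)}
Put $g=\min\{1/32,\alpha\sqrt{C/K}\}$. All groups start in the same state, with rewards
\[
r_1(0)=0,\quad r_1(1)=\tfrac1{16},\qquad r_2(0)=\tfrac1{16}-2g,\quad r_2(1)=0.
\]
Here $\Gamma(\pi^0)=0$ and every list is fair. Since $r(1)-r(0)=g>0$, the optimum always plays $1$. With $T=\sum_{k,z}(1-p^k_z)$, we have $\Reg(K;r_1)=T/16$ and $\Reg(K;r)=gT$. It suffices to show that $T\ge ZK/18$ with the stated probability.

Suppose $p^k_z>0$. Resetting this coordinate to $0$ keeps the list in $\Pi^k$, because by \eqref{eq:small} each affected term of $\hat\Gamma$ is at most $\frac1{16}+\frac3{16}+\frac14=\epsilon$. The reset changes $\hat F$ by $p^k_z(\alpha\beta_z(0)-\alpha\beta_z(1)-g)$, which cannot be positive. Hence
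\begin{equation}\label{eq:balance}
\beta_z(0)\le\beta_z(1)+\sqrt{C/K}\qquad\text{whenever }p^k_z>0.
\end{equation}

Suppose a group plays action $0$ fewer than $K/9$ times. At its last play of action $1$, we have $N_z(1)>8K/9-1\ge K/4$, so \eqref{eq:balance} gives $\beta_z(0)\le3\sqrt{C/K}$. Also $N_z(0)\ge1$, because of the first episode. Thus $N_z(0)\ge K/9$, a contradiction.

So action $0$ is played at least $ZK/9$ times in all. The number of its plays in one episode lies in $[0,Z]$, and the conditional means of these numbers sum to $T$. The Azuma--Hoeffding inequality gives $\Pr(T<ZK/18)\le e^{-2K/18^2}=e^{-K/162}$.\qed

\subsection{Proof for Proposition~\ref{prop:counter}(b)}
Group $1$ starts in state $u$ and all other groups start in state $v$. Both tasks have the reward
\[
r(u,0)=0,\qquad r(v,0)=\tfrac14,\qquad r(u,1)=r(v,1)=1.
\]
Then $\Gamma(\pi^0)=1/4$. Always playing $1$ is fair, so $F(\pi^*)=Z$. We show that group $1$ never tries action $1$, because the uncertainty of that action would tighten the constraints of all the other groups.

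\textbf{Claim.} \emph{If $N_1(1)=0$ and $N_z(1)\le N_z(0)$ for all $z\ge2$, then $p^k_1=0$ and $p^k_z\le1/3$ for all $z\ge2$.}

This is clear in a fallback episode, so consider any other episode. Write $U_z=J_z+w_z$ and $L_z=J_z-w_z$. A list lies in $\Pi^k$ exactly when $\max_zU_z\le\min_zL_z+1/2$. Let $\ell=-w_1(\pi^0)\in[-3/16,0]$ be the value of $L_1$ at $p_1=0$. Suppose that $t=p^k_1\sqrt C>0$. We modify $\pi^k$ in two steps.

First, reset $p_1$ to $0$. Since $\beta_1(1)=\sqrt C$ and $C\ge\log 32>3$, this raises $L_1$ by $p^k_1(2\sqrt C-1+\ell)\ge t$. It lowers $\hat F$ by at most $p^k_1(1+\alpha\sqrt C)\le(1+\alpha)t$. Feasibility of $\pi^k$ now shows that $U_z+t\le\ell+1/2$ for each $z\ge2$.

Second, for each $z\ge2$, increase $p_z$ until $U_z$ has risen by $t$. This is possible because $U_z\ge1$ at $p_z=1$. With $d=\beta_z(1)-\beta_z(0)\ge0$, the slopes of $U_z$ and $\hat F$ in $p_z$ are $\frac34+2d$ and $\frac34+\alpha d$. So each of these groups adds at least $t$ to $\hat F$.

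In the new list, each $z\ge2$ has $U_z\le\ell+1/2\le1/2$ and $J_z\ge1/4$, hence $L_z=2J_z-U_z\ge0\ge\ell$. Also $L_1=\ell$ and $U_1=-\ell\le\ell+1/2$. The new list therefore lies in $\Pi^k$, and it improves $\hat F$ by at least $(Z-2-\alpha)t>0$. This contradiction shows that $p^k_1=0$. Feasibility then gives $\frac14+\frac34p^k_z\le U_z\le\frac12$, which proves the claim.

Now let $\Psi=\sum_{z\ge2}2^{N_z(1)-N_z(0)}$. If $K\le\lceil2C\rceil$, only $\pi^0$ is played and the regret is at least $ZK/2$. Otherwise, after the first $\lceil2C\rceil$ episodes we have $\Psi\le Z4^{-C}\le1/K$. As long as $\Psi<1$, the claim applies by induction, and each episode multiplies the $z$th term of $\Psi$ by a factor with conditional mean $2p^k_z+(1-p^k_z)/2\le1$. Thus $\Psi$, stopped when it first becomes at least $1$, is a nonnegative supermartingale. By Markov's inequality, it reaches $1$ with probability at most $1/K$. If it does not, then in every episode group $1$ has return $0$ and every other group has return at most $1/2$. The regret is then at least $ZK/2$.\qed

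\end{document}
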